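\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\E{{\mathbb E}\,}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\dd{\,{\rm d}}
\def\e{\varepsilon}
\def\one{{\mathbf 1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title[Decoupling beyond the Gaussian case]{Decoupling beyond the Gaussian case:\\ exponential variables and Fourier multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Gaussian decoupling inequalities of Klein, Landau and Shucker and of Weber involve only the covariance. We show that they break down when the underlying independent variables have density proportional to $e^{-|x|^q}$, $1\le q<2$, and we find what replaces them. A stationary moving average of such variables decouples with some finite exponent if and only if its filter is bounded on $\ell^q(\Z)$. This may fail for an uncorrelated sequence. For $q=1$ we determine, up to an absolute factor, the best exponent for an arbitrary finite family of linear forms.
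\end{abstract}

\maketitle

\section{\bf Introduction-Results.}\label{s1}

Let $X=\{X_j,1\le j\le n\}$ be a centered random vector with correlation matrix $R$. We say that $X$ \emph{decouples with exponent $p\ge1$ and constant $Q<\infty$} if
\begin{equation}\label{dec}
\Big|\E\prod_{j=1}^n f_j(X_j)\Big|\ \le\ Q\,\prod_{j=1}^n\|f_j(X_j)\|_p
\end{equation}
for all bounded complex-valued Borel functions $f_j$. The inequality then extends to all non-negative Borel functions. Let $p^*(X)$ be the infimum of the exponents for which $Q=1$ is possible. H\"older's inequality gives $p^*(X)\le n$, and independence gives $p^*(X)=1$.

For a stationary Gaussian sequence with covariance $\gamma$, Klein, Landau and Shucker \cite{KLS} obtained $Q=1$ with the exponent $\sum_{k\in\Z}|\gamma(k)|/\gamma(0)$, whatever $n$. Weber \cite{W} (see also \cite{W2}) removed stationarity. He proved \eqref{dec} for every non-degenerate Gaussian vector, with $Q=2^{\frac n2(1-\frac1p)}(\det R)^{-\frac1{2p}}$, provided that
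\[
p\ge 2p(X),\qquad\text{where}\quad p(X)=\max_{k}\sum_{j=1}^n\frac{|\E X_jX_k|}{\E X_k^2}.
\]
Among Gaussian vectors the optimal form is known. By a theorem of Chen, Dafnis and Paouris \cite[Th.\,1 and Remark 2]{CDP}, $p^*(X)$ is the largest eigenvalue of $R$, which is at most $p(X)$.

The main examples in \cite{W} are moving averages $X_j=\sum_m c_m\xi_{j-m}$. These sequences, like $p(X)$ and $\det R$, make sense for non-Gaussian $\xi_i$. We ask how much of the above survives when the law of the $\xi_i$ is changed, and we answer along the scale of laws joining the Gaussian to the two-sided exponential law.

\smallskip
Throughout, $1\le q\le2$, and $\{\xi_i,i\in\Z\}$ are independent with common law $\rho$, of density proportional to $e^{-|x|^q}$. Given a family $A=(a_1,\dots,a_n)$ of non-zero real vectors of $\ell^2(\Z)$, we put
\begin{equation}\label{lin}
X_j=\sum_{i\in\Z}a_{j,i}\,\xi_i,\qquad 1\le j\le n.
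\end{equation}
The conjugate exponent of $r$ is $r'$. The letter $K$ denotes absolute constants, independent of $q$, which may change from line to line.

\begin{definition}
For $1\le r\le2$, the decoupling coefficient of order $r$ of $A$ is
\[
p_r(A)=\sup_{\|x\|_r\le1}\ \sum_{j=1}^n\frac{|\langle a_j,x\rangle|^r}{\|a_j\|_{r'}^r}.
\]
\end{definition}

Thus $p_2(A)$ is the largest eigenvalue of $R$. At the other end,
\[
p_1(A)=\sup_{i\in\Z}\sum_{j=1}^n\frac{|a_{j,i}|}{\|a_j\|_\infty}
\]
has the same shape as $p(X)$, but is built on the coefficients and not on the covariances. Here is our main result.

\begin{theorem}\label{t1}
Let $X$ be given by \eqref{lin}, and let $P=\max\{p_q(A),p_2(A)\}$.
\begin{itemize}
\item[(i)] We have $p^*(X)\ge P$. Moreover, if $1\le p<p_q(A)$, then \eqref{dec} fails for every finite $Q$.
\item[(ii)] We have $p^*(X)\le K\kappa P$, where $\kappa=\max_j\big(\|a_j\|_q/\|a_j\|_2\big)^q\in[1,\infty]$.
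\item[(iii)] If $q=1$, the lower bound has the exact order:
\[
\max\{p_1(A),p_2(A)\}\ \le\ p^*(X)\ \le\ K\max\{p_1(A),p_2(A)\}.
\]
\end{itemize}
\end{theorem}

Assertion (iii) is a counterpart of the theorem of Chen, Dafnis and Paouris for the product exponential measure. The lower bounds use only the functions $f_j(x)=e^{t_jx}$. So for $q=1$ these functions determine the best exponent up to an absolute factor. For $1<q<2$ we do not know whether $\kappa$ can be removed.

\smallskip
The factor $\kappa$ does not prevent a complete criterion in the stationary case. For a non-zero real sequence $c\in\ell^2(\Z)$, let
\begin{equation}\label{ma}
X_j=\sum_{m\in\Z}c_m\xi_{j-m},\qquad X^n=\{X_1,\dots,X_n\}.
\end{equation}
Write $\hat c(t)=\sum_mc_me^{imt}$ and $N_r(c)=\sup\{\|c*x\|_r:\|x\|_r\le1\}$. The condition $N_r(c)<\infty$ says that $\hat c$ is a Fourier multiplier of $\ell^r$. Recall that $N_1(c)=\|c\|_1$ and $N_2(c)=\|\hat c\|_\infty$.

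\begin{theorem}\label{t2}
For $1\le q\le2$ and the sequence \eqref{ma}, the following are equivalent.
\begin{itemize}
\item[(a)] $\sup_np^*(X^n)<\infty$.
\item[(b)] There is $p<\infty$ such that each $X^n$ decouples with exponent $p$ and some constant $Q_n$.
\item[(c)] $N_q(c)<\infty$.
\end{itemize}
\end{theorem}

No growth condition is imposed on $Q_n$ in (b). Hence constants that grow with $n$, such as the Szeg\"o type constants of \cite{W}, never enlarge the class of these sequences which decouple with a fixed exponent. The spectral density is proportional to $|\hat c|^2$, whereas for $q<2$ condition (c) also depends on the phase of $\hat c$. This has the following consequence.

\begin{corollary}\label{c1}
Let $c_m=0$ for $m<0$, and $\sum_{m\ge0}c_mz^m=\exp\frac{z+1}{z-1}$ for $|z|<1$. The variables \eqref{ma} are uncorrelated, so that $p(X^n)=\det R=1$ for all $n$. Yet for every $1\le q<2$ and every $1\le p<\infty$, if $n$ is large enough, $X^n$ satisfies \eqref{dec} with no finite constant $Q$.
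\end{corollary}

Let us mention the closest non-Gaussian results known to us. Finner's inequality \cite{F} gives $p^*(X)\le d$, for any law, if each $\xi_i$ occurs in at most $d$ of the $X_j$. For a filter of full support this is only H\"older's inequality. The semigroup method of Barthe, Cordero-Erausquin, Ledoux and Maurey \cite{BCLM} requires the maps $X_j$ to be compatible with a Markov generator. By the duality of Carlen and Cordero-Erausquin \cite{CC}, \eqref{dec} is a subadditivity property of relative entropy. Entropy inequalities for coordinate marginals of strongly log-concave measures are studied in \cite{AL,ALZ}, but $\rho$ is not strongly log-concave when $q<2$.

Our upper bounds use mass transport, which Barthe \cite{B} introduced in the study of Brascamp-Lieb's inequality. We start from the expression of relative entropy by the Brenier map, as in Talagrand \cite{T} and Cordero-Erausquin \cite{C}. For each $j$ we keep only the component of the displacement along $a_j$, and we add up the costs of these partial displacements. Ascolani, Lavenant and Zanella \cite{ALZ} use a related idea, with triangular maps and coordinate blocks, for the Gibbs sampler. To obtain (iii), we carry out the long displacements along the coordinate where $|a_{j,i}|$ is largest.

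\section{\bf Proof of Theorem \ref{t1}.}\label{s2}

\subsection{Proof of (i)}
Let $\Lambda(t)=\log\E e^{t\xi_0}$. For $y\in\ell^2$ we have $\log\E e^{\sum y_i\xi_i}=\sum_i\Lambda(y_i)$, by Fatou's lemma and Jensen's inequality. Assume \eqref{dec} and take $f_j(x)=e^{st_jx}$, with $s>0$ and $t_j\in\R$. Then
\begin{equation}\label{exp}
\sum_i\Lambda\Big(s\sum_jt_ja_{j,i}\Big)\ \le\ \log Q+\frac1p\sum_j\sum_i\Lambda(pst_ja_{j,i}).
\end{equation}
For $1<r\le2$, duality shows that $p_r(A)\le p$ is equivalent to
\begin{equation}\label{dual}
\Big\|\sum_jt_ja_j\Big\|_{r'}^{r'}\ \le\ p^{r'-1}\sum_j|t_j|^{r'}\|a_j\|_{r'}^{r'}\qquad\text{for all }t\in\R^n.
\end{equation}
If $Q=1$, divide \eqref{exp} by $s^2$ and let $s\to0$. This gives \eqref{dual} with $r=2$.

Now let $Q$ be arbitrary. If $q>1$, Laplace's method shows that $\Lambda(t)/|t|^{q'}$ has a positive finite limit at infinity. In particular $\Lambda(t)=O(t^2+|t|^{q'})$ on $\R$. Divide \eqref{exp} by $s^{q'}$ and let $s\to\infty$. Since $q'\ge2$, dominated convergence applies and gives \eqref{dual} with $r=q$.

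If $q=1$, then $\Lambda(t)=-\log(1-t^2)$ for $|t|<1$, and $\Lambda(t)=\infty$ otherwise. Fix $i$, and take $t_j=\sgn(a_{j,i})/(p\|a_j\|_\infty)$ and $s<1$. The right side of \eqref{exp} is finite, so $s\sum_j|a_{j,i}|/\|a_j\|_\infty<p$. Hence $p_1(A)\le p$. \qed

\subsection{Two inequalities on the line}
Let $v(x)=|x|^q$, with the convention $v'(0)=0$, and put
\begin{align*}
B(x,t)&=v(x+t)-v(x)-tv'(x), & \psi(t)&=t-\log(1+t)\quad(t>-1),\\
\alpha(t)&=\min(t^2,|t|^q), & \eta(t)&=\min(t^2,|t|).
\end{align*}
We have $\eta\le4\psi$ on $(-1,\infty)$, and $\eta(st)\le s^2\eta(t)$ for $s\ge1$. Also $\eta$ is within a factor $2$ of a convex function. The function $B(x,\cdot)$ is convex, non-negative and vanishes at $0$. Since $|v'(x)-v'(y)|\le2q|x-y|^{q-1}$, and $v''\le2$ outside $[-1,1]$,
\begin{equation}\label{B1}
B(x,t)\le2|t|^q\quad\text{for all }x,t,\qquad\quad B(x,t)\le t^2\quad\text{if }|x|\ge2,\ |t|\le1.
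\end{equation}
The convex function $I(t)=\int_{-2}^2B(x,t)\dd x$ satisfies $I(0)=I'(0)=0$. For $|t|\le1$ we have $I''(t)=v'(2+t)+v'(2-t)\in[2,8]$. Therefore
\begin{equation}\label{B2}
I(t)\ge\eta(t)\quad\text{for all }t,\qquad\quad I(t)\le4t^2\quad\text{if }|t|\le1.
\end{equation}
On $[-2,2]$ the density of $\rho$ lies between two positive absolute constants.

The first lemma is a form of the transport inequalities of Talagrand \cite{T} and of Gentil, Guillin and Miclo \cite{GGM}. We prove it in the form we need.

\begin{lemma}\label{l1}
For every $C^1$ function $\theta:\R\to\R$,
\[
\int\alpha(\theta)\dd\rho\ \le\ K\int\big[B(x,\theta(x))+\eta(\theta'(x))\big]\dd\rho(x).
\]
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the integral on the right, which we may assume finite. Let $m=\int_{-2}^2|\theta'|\dd x$. By Jensen's inequality, $\eta(m)\le K\mathcal D$. If $|\theta(0)|\le2m$, then $|\theta|\le3m$ on $[-2,2]$. Otherwise $\frac12\le\theta/\theta(0)\le\frac32$ on $[-2,2]$, and by \eqref{B2},
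\[
\eta(\theta(0)/2)\le I(\theta(0)/2)\le\int_{-2}^2B(x,\theta(x))\dd x\le K\mathcal D.
\]
In both cases $\eta(\theta)\le K\mathcal D$ on $[-2,2]$.

Let $u=\min(\eta(\theta),M)$, where $M>0$. Distinguishing $|\theta'|\le1$ from $|\theta'|>1$, we see that $2\min(|\theta|,1)|\theta'|\le\frac12\eta(\theta)+2\eta(\theta')$. Thus $|u'|\le\frac12u+2\eta(\theta')$ almost everywhere. Put $w=\max(1,|v'|)$ and $\sigma(x)=\max(-1,\min(x,1))$. Then $w\le\sigma v'+2\cdot\one_{[-1,1]}$, and $\int\sigma v'u\dd\rho=\int(\sigma u)'\dd\rho$. So
\[
\int wu\dd\rho\ \le\ 3\int_{-1}^1u\dd\rho+\int|u'|\dd\rho\ \le\ K\mathcal D+\frac12\int wu\dd\rho.
\]
Absorbing the last term and letting $M\to\infty$, we get $\int w\,\eta(\theta)\dd\rho\le K\mathcal D$.

It remains to check that $\alpha(t)\le2B(x,t)+6w(x)\eta(t)$. This is clear if $|t|\le\max(1,|x|)$. Otherwise
\[
|t|^q\le2|x+t|^q+2|x|^q=2B(x,t)+4|x|^q+2tv'(x)\le2B(x,t)+6w(x)|t|.\qedhere
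\]
\end{proof}

The second lemma goes in the opposite direction. It deals with the singularity of $v$ at the origin.

\begin{lemma}\label{l2}
For every locally Lipschitz function $g:\R\to[-1,1]$,
\[
\int B(x,g(x))\dd\rho(x)\ \le\ K\int\big(g^2+|gg'|\big)\dd\rho.
\]
\end{lemma}

\begin{proof}
Outside $[-2,2]$ use \eqref{B1}. Let $m=\max_{[-2,2]}|g|$. By \eqref{B2},
\[
\int_{-2}^2B(x,g(x))\dd x\le I(m)+I(-m)\le8m^2\le2\int_{-2}^2g^2\dd x+16\int_{-2}^2|gg'|\dd x.\qedhere
\]
\end{proof}

\subsection{The transport map}
We begin the proof of (ii) and (iii) with some reductions. By bounded approximation, it suffices to prove \eqref{dec} for $f_j>0$ with $\log f_j$ bounded and Lipschitz. If we restrict the $a_j$ to $[-M,M]$ and let $M\to\infty$, the variables \eqref{lin} converge in $L^2$, and $P$ and $\kappa$ converge to their values for $A$. So we may assume that $a_j\in\R^N$ with $N\ge2$, and that $\|a_j\|_2=1$. Then
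\begin{equation}\label{frame}
\sum_j\langle a_j,Sa_j\rangle\le P\tr S\qquad\text{for every positive semidefinite matrix }S.
\end{equation}

From now on $\E$ is the integral on $\R^N$ for $\mu=\rho^{\otimes N}$. We write $X_j(x)=\langle a_j,x\rangle$ and $V(x)=\sum_iv(x_i)$. By homogeneity we may take $f_j=e^{\varphi_j/p}$ with $\E e^{\varphi_j(X_j)}=1$. Set
\[
F=\frac1p\sum_j\varphi_j(X_j),\qquad Z=\E e^F,\qquad\nu=Z^{-1}e^F\mu.
\]
Our task is to show that $Z\le1$.

The densities of $\mu$ and $\nu$ are positive and locally Lipschitz on $\R^N$. For such densities the Brenier map $T$, the gradient of a convex function which sends $\mu$ to $\nu$, is a $C^1$ diffeomorphism of $\R^N$ (Cordero-Erausquin and Figalli \cite[Cor.\,5]{CF}). Let $\theta(x)=T(x)-x$, and let $H(x)$ be the Jacobian matrix of $\theta$. It is symmetric, with eigenvalues greater than $-1$.

Since $\mu$ and $\nu$ have moments of all orders, so has $\theta$. As $\partial_iT_i>0$, integration by parts against smooth cut-off functions and Fatou's lemma give $\E\partial_iT_i<\infty$. Hence $H$ is integrable. The same cut-offs show that, for $e\in\R^N$,
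\begin{equation}\label{ipp}
\E\partial_eu=\E u\,\partial_eV
\end{equation}
whenever $u\in L^2(\mu)$ is locally Lipschitz with integrable gradient.

The change of variables formula reads $F(T)-\log Z=V(T)-V-\log\det({\rm Id}+H)$. By \eqref{ipp}, $\E\langle\nabla V,\theta\rangle=\E\tr H$. Consequently
\begin{equation}\label{D}
D:=\E F(T)-\log Z=\E\Big[\sum_iB(x_i,\theta_i)+\tr\psi(H)\Big]\ \in[0,\infty).
\end{equation}
Put $\Delta_j=\langle a_j,\theta\rangle$. Then $Z\le1$ is equivalent to
\begin{equation}\label{goal}
\sum_j\E\varphi_j(X_j+\Delta_j)\ \le\ pD.
\end{equation}

Let $r_j=1/\|a_j\|_{q'}\ge1$, and let $\bar\Delta_j=\max(-r_j,\min(\Delta_j,r_j))$. We shall bound the $j$-th term of \eqref{goal} by means of
\[
h_j=\langle a_j,Ha_j\rangle,\qquad m_j=\min\big(\Delta_j^2,|r_j\Delta_j|^q\big),\qquad\beta_j=\sum_iB(x_i,a_{j,i}\bar\Delta_j).
\]

\begin{proposition}\label{p1}
We have $\ \sum_j\E\big[\psi(h_j)+m_j+\beta_j\big]\le KPD$.
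\end{proposition}

\begin{proof}
For a unit vector $e$, the convexity of $\psi$ gives $\psi(\langle e,He\rangle)\le\langle e,\psi(H)e\rangle$. By \eqref{frame} and \eqref{D}, $\sum_j\E\psi(h_j)\le PD$.

For the same reason $\sum_i\psi(\partial_i\theta_i)\le\tr\psi(H)$. Apply Lemma \ref{l1} to $\theta_i$ as a function of $x_i$, integrate in the other variables and sum over $i$. This yields $\sum_i\E\alpha(\theta_i)\le KD$. Write $\theta=y+z$, where $y_i=\theta_i\one_{\{|\theta_i|\le1\}}$. Since $|\Delta_j|\le2\max(|\langle a_j,y\rangle|,|\langle a_j,z\rangle|)$,
\[
\sum_jm_j\le4\sum_j\big(\langle a_j,y\rangle^2+|r_j\langle a_j,z\rangle|^q\big)\le4P\big(\|y\|_2^2+\|z\|_q^q\big)=4P\sum_i\alpha(\theta_i).
\]
Hence $\sum_j\E m_j\le KPD$.

We turn to $\beta_j$. From $|\bar\Delta_j|^{2-q}\le r_j^q$ we get $\bar\Delta_j^2\le m_j$. Further, $r_j|a_{j,i}|\le1$, and $|\partial_i\bar\Delta_j|\le|(Ha_j)_i|$ almost everywhere. Lemma \ref{l2}, applied to $a_{j,i}\bar\Delta_j$ as a function of $x_i$, gives
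\[
\sum_j\E\beta_j\le K\,\E\Big[\sum_jm_j+W(H)\Big],\qquad\text{where}\quad W(S)=\sum_j|\bar\Delta_j|\sum_ia_{j,i}^2\,|(Sa_j)_i|.
\]
At a fixed point $x$, $W$ is a seminorm on matrices. Write $H=H_0+\sum_k\lambda_k\,u^k\otimes u^k$, where the $\lambda_k$ are the eigenvalues of $H$ exceeding $1$ and the $u^k$ are corresponding orthonormal eigenvectors. Then
\[
\tr H_0^2+\sum_k\lambda_k=\tr\eta(H)\le4\tr\psi(H).
\]
By \eqref{frame},
\[
W(H_0)\le\sum_j|\bar\Delta_j|\,\|H_0a_j\|_2\le\sum_jm_j+P\tr H_0^2.
\]
For each $i$ we have $\sum_jr_j^2a_{j,i}^2\le\sum_j|r_ja_{j,i}|^q\le P$. So for a unit vector $u$, two applications of Cauchy-Schwarz's inequality give
\[
W(u\otimes u)\le\sum_j|\langle a_j,u\rangle|\,r_j\sum_ia_{j,i}^2|u_i|
\le\Big(\sum_j\langle a_j,u\rangle^2\Big)^{\frac12}\Big(\sum_{i,j}r_j^2a_{j,i}^2u_i^2\Big)^{\frac12}\le P.
\]
Thus $W(H)\le\sum_jm_j+4P\tr\psi(H)$, and the proposition follows.
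\end{proof}

\subsection{Displacement in one direction}
We now fix $j$ and omit it from the notation. So $a$ is a unit vector, $X=\langle a,x\rangle$ and $\partial_a\Delta=h>-1$. Let $\Gamma$ be either $\Delta$ or $\bar\Delta$. Put $J=1+h$ in the first case, and $J=1+h\one_{\{|\Delta|<r\}}$ in the second. In both cases $J=1+\partial_a\Gamma$ almost everywhere. For a fixed vector $y$ orthogonal to $a$, define
\[
L_{\Gamma,y}(x)=V\big(x+\Gamma(x)a+y\big)-V(x)-\log J(x).
\]

\begin{lemma}\label{l3}
For every Borel function $G\ge0$ on $\R$,
\begin{equation}\label{cv}
\E\big[G(X+\Gamma)\,e^{-L_{\Gamma,y}}\big]\le\E G(X).
\end{equation}
The function $L_{\Gamma,0}$ is integrable, and
\begin{equation}\label{EL}
\E L_{\Gamma,0}\le\E\Big[\sum_iB(x_i,a_i\Gamma)+\psi(h)\Big].
\end{equation}
If $\log G$ is bounded, then
\begin{equation}\label{jen}
\E\log G(X+\Gamma)\le\log\E G(X)+\E L_{\Gamma,0}.
\end{equation}
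\end{lemma}

\begin{proof}
The map $x\mapsto x+\Gamma(x)a$ sends each line parallel to $a$ into itself. On such a line it is locally Lipschitz with derivative $J>0$ almost everywhere, hence strictly increasing. We change variables on each line and then translate by $y$. This gives
\[
\int\Phi(x+\Gamma a+y)\,J\dd x\le\int\Phi\dd x\qquad\text{for every Borel }\Phi\ge0.
\]
The choice $\Phi=G(X)e^{-V}$ yields \eqref{cv}. Next,
\[
L_{\Gamma,0}=\sum_iB(x_i,a_i\Gamma)+\psi(J-1)+\big(\Gamma\,\partial_aV-\partial_a\Gamma\big).
\]
All terms are integrable, $\psi(J-1)\le\psi(h)$, and the last term has mean zero by \eqref{ipp}. This proves \eqref{EL}. Finally, \eqref{jen} follows from \eqref{cv} by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of {\rm (ii)}]
If $|\Delta|\le r$, then $\sum_iB(x_i,a_i\Delta)=\beta$. If $|\Delta|>r\ge1$, then \eqref{B1} bounds this sum by $2\kappa|\Delta|^q\le2\kappa m$. Taking $G=e^\varphi$ and $\Gamma=\Delta$ in \eqref{jen} and \eqref{EL}, we obtain
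\[
\E\varphi(X+\Delta)\le\E\big[\beta+2\kappa m+\psi(h)\big].
\]
We sum over $j$ and use Proposition \ref{p1}. Then \eqref{goal} holds as soon as $p\ge K\kappa P$.
\end{proof}

\begin{proof}[Proof of {\rm (iii)}]
Now $V(x)=\|x\|_1$ and $r=1/\|a\|_\infty$. Let $\Omega=\{|\Delta|>r\}$. On $\Omega$ we have $m=r|\Delta|\ge1$. Put
\[
G=\tfrac12\big(1+e^{\varphi/2}\big),\qquad G_1=G\,\one_{\{G\ge3\}},\qquad\e=\E(G(X)-1)^2.
\]
Then $G\ge\frac12$ and $\varphi\le4\log G$. The normalization $\E(2G(X)-1)^2=1$ and the inequality $G_1\le(G-1)^2$ give
\[
\E G(X)=1-\e,\qquad\E G_1(X)\le\e.
\]

\emph{Short displacements.} Write $\bar L=L_{\bar\Delta,0}$. Since $\Delta=\bar\Delta$ outside $\Omega$, and $G\ge\frac12$, inequality \eqref{jen} gives
\begin{equation}\label{short}
\E\one_{\Omega^c}\log G(X+\Delta)\ \le\ -\e+\E\bar L+\mu(\Omega)\log2.
\end{equation}

\emph{Long displacements.} Choose $i_0$ with $|a_{i_0}|=\|a\|_\infty$, and let $b=e_{i_0}/a_{i_0}$, where $e_{i_0}$ is the coordinate vector. Then $\|b\|_1=r$, and $b-a$ is orthogonal to $a$. For an integer $k\ne0$, let $\Omega_k$ be the part of $\Omega$ where $\Delta$, rounded towards zero, equals $k$. These sets partition $\Omega$. Put
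\[
L_k=L_{\Delta,k(b-a)},\qquad\text{and}\qquad U=(L_k)_++|k|+1\quad\text{on }\Omega_k.
\]
By \eqref{cv},
\[
\E\one_\Omega\,e^{-U}G_1(X+\Delta)\le\sum_{k\ne0}e^{-|k|-1}\,\E\big[G_1(X+\Delta)e^{-L_k}\big]\le\E G_1(X)\le\e.
\]
For every $s\ge0$ we have $\log G\le\log3+s+e^{-s}G_1$. Therefore
\begin{equation}\label{long}
\E\one_\Omega\log G(X+\Delta)\ \le\ \e+\E\one_\Omega U+\mu(\Omega)\log3.
\end{equation}

It remains to estimate $U$. On $\Omega_k$ the number $\Delta-k$ lies between $0$ and $\bar\Delta$, and $\bar L=V(x+\bar\Delta a)-V(x)$. By the triangle inequality and the convexity of $V$,
\[
V\big(x+(\Delta-k)a+kb\big)-V(x)\le r|k|+\bar L_+.
\]
Also $-\log(1+h)\le1+\psi(h)$ and $1\le|k|\le r|k|\le m$. Hence $U\le\bar L_++\psi(h)+4m$ on $\Omega$.

Now $\bar L_+\le1+(e^{-\bar L}-1+\bar L)$. The bracket is non-negative. Its mean is at most $\E\bar L$, because $\E e^{-\bar L}\le1$ by \eqref{cv}. Thus
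\[
\E\one_\Omega U\le\mu(\Omega)+\E\bar L+\E\psi(h)+4\,\E m.
\]

When we add \eqref{short} and \eqref{long}, the terms $\e$ cancel. We have $\mu(\Omega)\le\E m$, and $\E\bar L\le\E[\beta+\psi(h)]$ by \eqref{EL}. It follows that
\[
\E\varphi(X+\Delta)\le4\,\E\log G(X+\Delta)\le4\,\E\big[2\beta+3\psi(h)+7m\big].
\]
We sum over $j$ and use Proposition \ref{p1}. Then \eqref{goal} holds as soon as $p\ge KP$.
\end{proof}

\section{\bf Proof of Theorem \ref{t2}.}\label{s3}

The vector $X^n$ corresponds to the family $A^n$ given by $a_{j,i}=c_{j-i}$, for which $\langle a_j,x\rangle=(c*x)_j$. By translation invariance,
\begin{equation}\label{lim}
p_r(A^n)\ \uparrow\ \big(N_r(c)/\|c\|_{r'}\big)^r\qquad\text{as }n\to\infty,\quad1\le r\le2.
\end{equation}
Clearly (a) implies (b). If (b) holds, then $p_q(A^n)\le p$ for all $n$ by Theorem \ref{t1}(i), and \eqref{lim} gives (c).

Assume (c). Then $\|c\|_q\le N_q(c)<\infty$. Convolution by $c$ is bounded on $\ell^{q'}$ by duality, hence on $\ell^2$ by the Riesz-Thorin theorem. Theorem \ref{t1}(ii) and \eqref{lim} now give
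\[
\sup_np^*(X^n)\le K\,\frac{\|c\|_q^q}{\|c\|_2^q}\,\max\Big\{\frac{N_q(c)^q}{\|c\|_{q'}^q},\frac{\|\hat c\|_\infty^2}{\|c\|_2^2}\Big\}<\infty,
\]
which is (a). \qed

\begin{proof}[Proof of Corollary \ref{c1}]
The function $\exp\frac{z+1}{z-1}$ is bounded in the unit disk and has real Taylor coefficients. Its boundary values are $\hat c(t)=e^{-i\cot(t/2)}$. So the spectral density is constant. By \eqref{lim} and Theorem \ref{t1}(i), it suffices to show that $N_q(c)=\infty$ for $q<2$. We may test on complex sequences.

Fix a smooth function $\chi\ne0$ supported in $(1,2)$. For small $\e>0$, define $x$ by $\hat x(t)=\chi(t/\e)$ on $[-\pi,\pi]$, and let $y=c*x$. The implied constants below depend only on $\chi$. We have $|x_m|\ll\e(1+\e|m|)^{-2}$, so $\|x\|_q^q\ll\e^{q-1}$. Also $\|y\|_2^2=\|x\|_2^2\asymp\e$, and
\[
y_m=\frac1{2\pi}\int_\e^{2\e}\chi(t/\e)\,e^{-i(\cot(t/2)+mt)}\dd t.
\]
Van der Corput's lemma \cite[Ch.\,VIII]{S} states that $|\int ge^{-i\Phi}|\le K\lambda^{-1/2}(\|g\|_\infty+\|g'\|_1)$ on any interval where $\Phi''\ge\lambda>0$. Here $\lambda\asymp\e^{-3}$, whence $\|y\|_\infty\ll\e^{3/2}$. Therefore
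\[
\frac{\|y\|_q^q}{\|x\|_q^q}\ \ge\ \frac{\|y\|_2^2}{\|y\|_\infty^{2-q}\,\|x\|_q^q}\ \gg\ \e^{-(2-q)/2},
\]
which tends to infinity as $\e\to0$.
\end{proof}

\section{\bf Examples.}\label{s4}

\subsection{Hadamard matrices}
Let $n$ be a power of $2$, and let the $a_j\in\{-1,1\}^n$ be the rows of a Hadamard matrix. Then $p(X)=p_2(A)=\det R=1$. Testing on a coordinate vector gives $p_q(A)\ge n^{2-q}$. So for $q=1$ we have $p^*(X)=n$. For this uncorrelated log-concave vector, H\"older's exponent cannot be lowered at all, whatever constant $Q$ is allowed.

\subsection{Non-negative coefficients}
Let $q=1$. By Theorem \ref{t1}(iii) and \eqref{lim}, every moving average \eqref{ma} satisfies
\[
\sup_np^*(X^n)\ \asymp\ \frac{\|c\|_1}{\|c\|_\infty}+\frac{\|\hat c\|_\infty^2}{\|c\|_2^2},
\]
with absolute constants. If $c\ge0$, the second term equals $\|c\|_1^2/\|c\|_2^2=\sum_{k\in\Z}\gamma(k)/\gamma(0)$, where $\gamma(k)=\E X_0X_k$, and it dominates the first. In this case the exponent of Klein, Landau and Shucker remains the right one, up to an absolute factor.

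Consider next the example $c_m=1/|m|$, $c_0=0$, of \cite[Section 4]{W}, still with $q=1$. It is shown there that $\gamma(k)\asymp(\log k)/k$ as $k\to\infty$, and that $p(X^n)\ll(\log n)^2$. Since $\frac1n\sum_{j,k}R_{j,k}\le p_2(A^n)\le p(X^n)$, we get $p_2(A^n)\asymp(\log n)^2$, while $p_1(A^n)\asymp\log n$. Hence $p^*(X^n)\asymp(\log n)^2$. Together with the Hadamard example, this shows that neither coefficient can be omitted from Theorem \ref{t1}(iii).

\subsection{A Hilbert type filter}
Let $c_m=1/(m+\frac12)$, $m\in\Z$. Then $\hat c(t)=i\pi e^{-it/2}$ for $0<t<2\pi$, so the $X_j$ are uncorrelated. By M. Riesz's theorem on the discrete Hilbert transform, $N_q(c)<\infty$ for $1<q\le2$. For these $q$, the exponents $p^*(X^n)$ are bounded, although $c\notin\ell^1$. For $q=1$ we have $p_2(A^n)=1$ and $p_1(A^n)\sim\log n$, so that $p^*(X^n)\asymp\log n$.

\subsection{Dependence on $q$}
Any two laws of the scale are separated by an uncorrelated sequence.

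\begin{proposition}
Let $1\le q_1<q_2\le2$. There is a real sequence $c$ with $|\hat c|=1$ for which $\sup_np^*(X^n)$ is finite when $q=q_2$ and infinite when $q=q_1$.
\end{proposition}

\begin{proof}
Let $M_r$ be the Banach algebra of Fourier multipliers of $\ell^r(\Z)$. It contains the smooth functions, and it is stable under rotation, reflection and conjugation. A Rudin-Shapiro sequence of length $n=2^k$ has $N_1=n$ and $N_2\le\sqrt{2n}$. So it has $N_{q_2}\le Kn^{1/q_2}$ by interpolation, while $N_{q_1}\ge n^{1/q_1}$. By the closed graph theorem we recover the classical fact that there exists $g\in M_{q_2}\setminus M_{q_1}$.

Using a smooth partition of unity and a rotation, and taking the real or imaginary part, we may assume that $g$ is real and compactly supported in $(0,\pi)$. Let $\omega(t)=\delta(g(t)-g(-t))$, with $\delta>0$ so small that $\omega$ has norm less than $1$ in $M_{q_2}$. Then $\omega\notin M_{q_1}$, since $g$ is the product of $\omega$ by a smooth function.

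Define $\hat c=\sqrt{1-\omega^2}+i\omega$. It has modulus $1$, and it belongs to $M_{q_2}$ by the binomial series. As $\omega$ is odd, $c$ is real and $\hat c(t)-\hat c(-t)=2i\omega(t)$. So $\hat c\notin M_{q_1}$. We conclude by Theorem \ref{t2}.
\end{proof}

\end{document}
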